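# How Many Cycle Permutations Randomize a Regenerative Sample Path?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The permuted regenerative estimator averages over rearrangements of the cycles at one state. We determine what happens when this operation is repeated at $s$ states of a finite irreducible Markov chain. The permutations preserve the path segments between visits to those states, together with certain parities, and nothing else. Permuting at the states in order and then in reverse order, $2s-1$ permutations in all, gives every reachable path at least $1-\varepsilon$ times its uniform probability. This holds from every initial path, with an explicit $\varepsilon$ that is almost surely $O(1/m)$ in a run of $m$ cycles. A finite-sample variance bound follows for every square-integrable estimator. For continuous-time chains in which each of the $s$ states can follow each of the others, no fixed schedule of fewer than $2s-1$ permutations is asymptotically uniform.

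## 1 INTRODUCTION

A regenerative simulation cuts a sample path into independent cycles at the returns to a state $v$. Calvin and Nakayama (1997, 1998) observed that permuting the cycles of a second state $w$ leaves the law of the path unchanged. Averaging an estimator over these permutations therefore preserves its mean and cannot increase its variance.

The averaged estimator is again a function of the path, so it can be averaged at a third state, or at $v$, and then at $w$ once more. In this paper we ask where this process ends and how many permutations it takes to get there. One might expect it to end at the average over all paths with the observed transition counts. It need not, because of a parity invariant. We show that parity is the only obstruction, bound the distance from uniformity after one forward and backward pass through the states, and give a class of chains for which no shorter fixed schedule works.

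The closest work in simulation uses several return states at once. Calvin and Nakayama (2000) treat more than two regeneration sequences, including all the states of a birth–death chain. Calvin, Glynn and Nakayama (1999) obtain a uniform minimum variance unbiased estimator for finite chains, and their 2006 paper develops the semi-regenerative method. Those papers construct and analyze particular estimators. Our results concern the law of the whole permuted path.

In combinatorics, it is known that paths with equal transition counts are connected by moves that may cut at two states at once, and that they can be sampled exactly (Pevzner 1995; Kandel et al. 1996). Anari (2026) proves rapid mixing of a two-vertex walk on the Euler tours of digraphs with in- and out-degree two. A cycle permutation cuts at only one state, so these results do not apply to it.

Our main external tool is a bound of Zagier (1995) on products of two cyclic permutations. Chen and Reidys (2016) applied it, one vertex at a time, to one-face graph embeddings, and our reduction to a single state is of the same kind. The new step is a comparison with spanning forests, which turns the local bound into an asymptotically exact global one. To our knowledge, neither the classification by parity nor the mixing bounds have appeared before.

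Section 2 defines the iterated estimators and states the results. Section 3 identifies the reachable paths, Section 4 proves the mixing bound, and Section 5 gives lower bounds. Section 6 discusses cost and limitations.

## 2 THE ITERATED ESTIMATORS

Consider an irreducible Markov chain on a finite set $S$, in discrete or continuous time. In continuous time, a visit to a state means an entrance to it. Fix $s\ge2$ states $A=\{w_1,\dots,w_s\}$, listed in any order with the return state $v=w_s$ last. Let $\vec X$ be a path of $m\geq 1$ complete $v$-cycles, and let $h(\vec X)$ be a square-integrable estimator.

Cutting a path $x$ at its visits to $A$ produces *segments*. Each segment includes its two endpoints and, in continuous time, its holding times. Let $\mathcal F(x)$ be the set of paths from $v$ to $v$ made of the same segments with the same multiplicities. The likelihood of a path is a product over its segments, so $\vec X$ is conditionally uniform on $\mathcal F(\vec X)$. In discrete time with $A=S$, the set $\mathcal F(x)$ consists of the paths with the same transition counts as $x$.

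For $w\in A$, a *$w$-step* permutes the complete $w$-cycles uniformly at random. It leaves in place the parts of the path before the first visit to $w$ and after the last. Write $E_w$ for its transition matrix on $\mathcal F(x)$. Since $E_w$ averages over the cells of a partition, it is an orthogonal projection. Define
$$K=E_{w_1}\cdots E_{w_s},\qquad Q=KK^{\mathsf T}=E_{w_1}\cdots E_{w_{s-1}}E_{w_s}E_{w_{s-1}}\cdots E_{w_1}.$$
We call the $2s-1$ steps of $Q$ a *round trip*. The iterated estimators are
$$\alpha_k=(K^kh)(\vec X),\qquad k\ge1 .$$
If $s=2$ and $h$ is symmetric in the $v$-cycles, then $\alpha_1$ is the estimator of Calvin and Nakayama (1997).

**Example 1** Take a discrete-time chain with possible transitions $v\to v,a,d$; $\ a,d\to w$; $\ w\to b,c$; and $b,c\to v$. Let $A=S$, and put reward 1 on $a$ and $b$ and reward 0 elsewhere. Let $h$ be the sample second moment of the cycle reward. For $m\ge2$, append $m-2$ loops at $v$ to each of
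$$v\,a\,w\,b\,v\,d\,w\,c\,v\qquad\text{and}\qquad v\,a\,w\,c\,v\,d\,w\,b\,v .$$
The two paths have the same transition counts. On either one, only a $v$-step has any effect, and it does not change $h$. Hence $\alpha_k$ equals $4/m$ on the first path and $2/m$ on the second, for every $k$. ∎

To describe the invariant behind this example, label the segments of $x$ with distinct numbers. Regard them as the edges of a directed multigraph $G$ on $A$. Let $\mathrm{In}(w)$ and $\mathrm{Out}(w)$ be the sets of edges entering and leaving $w$. They have a common size $d_w$, and $d_v=m$.

A *tour* is a family $\pi=(\pi_w)$ of bijections $\pi_w:\mathrm{In}(w)\to\mathrm{Out}(w)$ that together form a single cycle on the edges. A labelled path amounts to a tour and a choice of first edge in $\mathrm{Out}(v)$. The tour sends each segment to the next, and the last to the first. Ordering the edges by their labels gives each $\pi_w$ a sign.

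Let $H$ be the undirected graph on $A$ that joins $u\ne w$ if some segment from $u$ to $w$ occurs at least twice in $x$. The *parity* of a path in $\mathcal F(x)$ is the list of products
$$\prod_{w\in D}\operatorname{sgn}\pi_w,\qquad D\text{ a component of }H.$$
Exchanging the labels of two identical segments from $u$ to $w$ reverses the signs at $u$ and $w$, and changes no sign if $u=w$. Thus parity does not depend on how the labels are assigned among identical segments. Let $[x]$ be the set of paths in $\mathcal F(x)$ with the parity of $x$.

**Theorem 1** *A path $y$ can be reached from $x$ by steps at states of $A$ if and only if $y\in[x]$. In that case $Q(x,y)>0$. If $H$ is connected, then $[x]=\mathcal F(x)$.*

In discrete time with $A=S$, every possible transition occurs at least twice except with probability exponentially small in $m$, so $H$ is usually connected. In continuous time the segments are almost surely distinct, so $H$ has no edges and every sign is conserved.

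Let $N(u,w)$ be the number of segments of $x$ from $u$ to $w$. The *empirical chain* on $A$ has transition probabilities $N(u,w)/d_u$. Let $\hat q_w$ be the probability that one of its $v$-cycles visits $w$, and put
$$\varepsilon=\varepsilon(x)=\frac{8(s-1)}{m}\sum_{w\in A\setminus\{v\}}\frac1{\hat q_w}.\tag{1}$$

**Theorem 2** *For every path $x$ and every $y\in[x]$,*
$$Q(x,y)\ \ge\ \frac{1-\varepsilon}{|[x]|}.$$
*If $\varepsilon<1$ and $H$ has $c$ components, then $\mathcal F(x)$ splits into exactly $2^{c-1}$ parity classes, all of the same size.*

In particular, a round trip ends within total variation distance $\varepsilon$ of the uniform law on $[x]$. As $m\to\infty$, $\hat q_w$ converges almost surely to the positive probability that a $v$-cycle of the simulated chain visits $w$. Hence $\varepsilon(\vec X)=O(1/m)$ almost surely.

**Corollary 1** *Let $\alpha_\infty$ be the average of $h$ over $[\vec X]$. Every $\alpha_k$ has the same mean as $h(\vec X)$, and $\alpha_k\to\alpha_\infty$ in $L^2$. Moreover,*
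$$0\le \operatorname{Var}\alpha_k-\operatorname{Var}\alpha_\infty\le E\Big[\min\{\varepsilon(\vec X),1\}^{k}\,\operatorname{Var}\big(h(\vec X)\,\big|\,[\vec X]\big)\Big].$$

Thus, on each class, one pass through $A$ achieves all but a fraction $\varepsilon$ of the variance reduction available from any number of permutations.

For the last result, let $P$ be the transition matrix of the simulated chain observed at its visits to $A$.

**Theorem 3** *Suppose that time is continuous and that $P(u,w)>0$ for all distinct $u,w\in A$. Fix any sequence of at most $2s-2$ states of $A$, and apply the corresponding steps to $\vec X$. Let $\delta_m$ be the total variation distance between the law of the result, given $\vec X$, and the uniform law on $[\vec X]$. Then almost surely*
$$\liminf_{m\to\infty}\delta_m\ \ge\ \tfrac12\min_{u\ne w}P(u,w)P(w,u)>0 .$$

For these chains, exactly $2s-1$ steps are therefore necessary and sufficient for a fixed schedule to be asymptotically uniform.

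## 3 THE REACHABLE PATHS

### 3.1 One step

Fix a tour $\pi$ and a state $w$, and write $d=d_w$. Following the tour from an edge of $\mathrm{Out}(w)$ until it first enters $w$ defines the *return map* $\rho:\mathrm{Out}(w)\to\mathrm{In}(w)$. This bijection fixes the loops at $w$ and does not depend on $\pi_w$. Let
$$C(\rho)=\{\text{bijections }\sigma:\mathrm{In}(w)\to\mathrm{Out}(w)\ \text{such that }\sigma\rho\text{ is a }d\text{-cycle}\}.$$
Its $(d-1)!$ members correspond to the cyclic orders of the $d$ excursions from $w$.

A $w$-step replaces $\pi_w$ by a uniform member of $C(\rho)$ and changes no other $\pi_u$. For $w\ne v$, it holds fixed the excursion containing the two ends of the path, so the first edge is unchanged. For $w=v$, it makes the first edge uniform and independent of the new tour. Every $\sigma\in C(\rho)$ satisfies
$$\operatorname{sgn}\sigma=(-1)^{d-1}\operatorname{sgn}\rho.\tag{2}$$
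Hence every step preserves the *sign vector* $(\operatorname{sgn}\pi_u)_{u\in A}$.

For a permutation $g$ of $d$ points, let $p(g)$ be the fraction of $d$-cycles $\gamma$ for which $\gamma g$ is also a $d$-cycle. It is zero when $g$ is odd. When $g$ is even and moves exactly $n$ points,
$$\frac{2}{n+2}\ \le\ p(g)\ \le\ \frac{2}{n+19/29}.\tag{3}$$
This is due to Zagier (1995); see also Theorem 3.7 of Chen and Reidys (2016) and its proof. Since $\sigma\rho'=(\sigma\rho)(\rho^{-1}\rho')$, two return maps satisfy
$$|C(\rho)\cap C(\rho')|=(d-1)!\,p(\rho^{-1}\rho').\tag{4}$$
The points moved by $\rho^{-1}\rho'$ are those at which $\rho$ and $\rho'$ differ.

### 3.2 From paths to tours

Any two tours $\pi,\pi'$ are cycles of the same length, so $\pi^{-1}\pi'$ is even. It acts on $\mathrm{In}(w)$ as $\pi_w^{-1}\pi'_w$. The product of all $s$ signs is therefore the same for every tour, and at most $2^{s-1}$ sign vectors occur.

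Let $t(G)$ be the number of tours. Exchanging the labels of two parallel edges, whether or not they are identical segments, is a bijection on tours. If their endpoints are distinct, it reverses the signs at those two endpoints. This proves the following.

**Lemma 1** *Suppose the undirected graph that joins $u\neq w$ whenever $N(u,w)\ge2$ is connected. Then exactly $2^{s-1}$ sign vectors occur, each for $t(G)/2^{s-1}$ tours.*

Fix a labelling of $x$, with tour $\pi$, and let $t_\pi$ count the tours with the sign vector of $\pi$. Let $R$ be the order of the group that permutes labels among identical segments. Every path in $\mathcal F(x)$ has $R$ labellings.

The change of sign vector caused by a relabelling is a homomorphism on this group. Its image consists of the $2^{s-c}$ vectors with product 1 on each of the $c$ components of $H$. Each $y\in[x]$ therefore has exactly $\lambda=R\,2^{c-s}$ labellings with the sign vector of $\pi$, and other paths have none. Counting labelled paths gives
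$$\lambda\,|[x]|=m\,t_\pi.\tag{5}$$

Write $Q_G$ for the round-trip transition matrix on tours. The first edge is uniform and independent of the tour after a round trip. Thus $Q(x,y)$ is a sum of $\lambda$ terms of the form $Q_G(\pi,\pi')/m$, and
$$|[x]|\,Q(x,y)\ \ge\ t_\pi\min_{\pi'}Q_G(\pi,\pi')\qquad(y\in[x]).\tag{6}$$
Here $\pi'$ ranges over the tours with the sign vector of $\pi$.

### 3.3 Eliminating a state

Let $w=w_1$ and $d=d_w$. Let $\pi,\pi'$ have the same sign vector, with return maps $\rho,\rho'$ at $w$. By (2), $\rho^{-1}\rho'$ is even. By (3) and (4), the set $B=C(\rho)\cap C(\rho')$ is nonempty.

For $\sigma\in B$, form $G/\sigma$ by deleting $w$ and concatenating the edges through it according to $\sigma$. Identify a concatenated edge with its first constituent when viewed as an outgoing edge, and with its last when viewed as an incoming edge. The remaining degrees are unchanged. Tours of $G/\sigma$ correspond to tours of $G$ that use $\sigma$ at $w$, and this correspondence respects steps at the other states.

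Write $\pi_-=(\pi_u)_{u\ne w}$. Then
$$Q_G(\pi,\pi')=\frac1{(d-1)!^{\,2}}\sum_{\sigma\in B}Q_{G/\sigma}(\pi_-,\pi'_-).\tag{7}$$
To see this, note that the first step chooses $\sigma$ uniformly from $C(\rho)$. The middle steps form a round trip on $G/\sigma$. They must produce $\pi'_-$, which requires $\sigma\in C(\rho')$. The last step then chooses $\pi'_w$ with probability $1/(d-1)!$.

**Proof of Theorem 1** Steps preserve the segments and the sign vector, so they never leave $[x]$. On a graph whose only vertex is $v$, we have $Q_G\equiv1/(d_v-1)!$. Since $B$ is nonempty, induction using (7) gives $Q_G(\pi,\pi')>0$ whenever the sign vectors agree. Now (6) gives $Q(x,y)>0$ on $[x]$. If $H$ is connected, parity is the product of all the signs, which is the same for every tour. ∎

## 4 ANALYSIS OF A ROUND TRIP

Let $L$ be the matrix indexed by the vertices other than $v$, with entries $L(u,w)=d_u1\{u=w\}-N(u,w)$. The BEST theorem and the directed matrix-tree theorem (Stanley 1999, Section 5.6) give
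$$t(G)=\det L\ \prod_{u}(d_u-1)! .\tag{8}$$
We will show that $Q_G$ is bounded below by the reciprocal of a similar expression, with $L$ slightly enlarged.

Fix $\kappa=8(s-1)$. In a *forest*, each vertex other than $v$ either chooses one outgoing edge or *stops*, and the chosen edges contain no directed cycle or loop. A forest with $k$ stops has weight $\kappa^k$. Regard a stop as an extra edge of weight $\kappa$ leading to $v$. The matrix-tree theorem then shows that the total weight of the forests is
$$Z(G)=\det(L+\kappa\,\mathrm{Id}).$$

### 4.1 Two counting lemmas

Let $I$ and $O$ be finite sets, and let $\phi:O\to I\cup\{\partial\}$, where $\partial$ is an absorbing symbol. Call an injection $\tau:I\to O$ *acyclic* if $\phi\tau$ has no cycle in $I$. Write
$$j=|I|,\qquad \ell=|O|,\qquad b=|\phi^{-1}(\partial)| .$$
The first lemma is a without-replacement form of a classical fact about random mappings.

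**Lemma 2** *If $j<\ell$, the fraction of injections that are acyclic is $b/\ell$.*

**Proof** If $j=0$, then $b=\ell$. Otherwise fix $i\in I$, let $a=|\phi^{-1}(i)|$, and condition on $\tau(i)=o$. If $\phi(o)=i$, there is a cycle. If not, delete $i$ and $o$, and redirect the elements of $\phi^{-1}(i)$ to $\phi(o)$. The remaining injection is acyclic exactly when $\tau$ is.

The new value of $b$ is $b-1+a$ if $\phi(o)=\partial$, and $b$ otherwise. By induction, the required fraction is
$$\frac{b(b-1+a)+(\ell-a-b)b}{\ell(\ell-1)}=\frac b\ell .\qquad∎$$

The next lemma replaces the uniform injection by one that must be compatible with two return maps.

**Lemma 3** *Let $\rho,\rho'$ be bijections from $O$ onto the same set, which contains $I$. Suppose $\rho^{-1}\rho'$ is even, and put $p=p(\rho^{-1}\rho')$. If $\sigma$ is uniform on $C(\rho)\cap C(\rho')$, then*
$$\frac2p\,\Pr\{\sigma|_I\text{ is acyclic}\}\ \le\ b+8(j+1).$$

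**Proof** Suppose $\rho$ and $\rho'$ differ at $n$ points. By (3), $2/p\le n+2$, which settles the case $n\le8j+6$. Assume from now on that $\ell\ge n\ge8j+7$.

We first bound the number of $\sigma\in C(\rho)\cap C(\rho')$ that extend a given injection $\tau$. Consider one prescribed value $\sigma(i)=o$. If $\rho(o)=i$ or $\rho'(o)=i$, there is no extension, because $\sigma\rho$ or $\sigma\rho'$ would have a fixed point.

Otherwise delete $i$ and $o$, and redefine $\rho$ at $\rho^{-1}(i)$ to be $\rho(o)$. This removes $o$ from its cycle in $\sigma\rho$, so the reduced product is a single cycle exactly when the original is. Do the same for $\rho'$. The number of disagreements falls by at most three, since only $o$, $\rho^{-1}(i)$ and $\rho'^{-1}(i)$ are affected.

After $j$ such reductions, (3) and (4) bound the number of extensions by
$$(\ell-j-1)!\,\frac{2}{n-3j}.$$
By Lemma 2, there are $b(\ell-1)!/(\ell-j)!$ acyclic injections. Also $|C(\rho)\cap C(\rho')|=(\ell-1)!\,p$. Therefore
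$$\frac2p\Pr\{\sigma|_I\text{ is acyclic}\}\le\frac{b\,(2/p)^2}{(\ell-j)(n-3j)}\le\frac{b}{\ell-j}\cdot\frac{(n+2)^2}{n-3j}.\tag{9}$$
We have $n-3j\ge5j+7$ and $(3j+2)^2\le(2j+1)(5j+7)$, so
$$\frac{(n+2)^2}{n-3j}=n+3j+4+\frac{(3j+2)^2}{n-3j}\le \ell+5j+5 .$$
Since $b/(\ell-j)\le8/7$, the right side of (9) is at most $b+\frac87(6j+5)\le b+8(j+1)$. ∎

### 4.2 Comparison of forests

**Lemma 4** *Let $G$ have between $2$ and $s$ vertices, and let $w,\rho,\rho',B$ be as in Section 3.3. Put $p=p(\rho^{-1}\rho')$. If $\sigma$ is uniform on $B$, then*
$$\frac2p\,E\,Z(G/\sigma)\le Z(G).$$

**Proof** We first remove the loops at $w$. Suppose $\ell\ge1$ of its $d$ outgoing edges are not loops. Let $\bar\rho,\bar\rho'$ be the restrictions of the return maps to these edges. Skipping the loops turns $\sigma\in B$ into a bijection $\bar\sigma\in C(\bar\rho)\cap C(\bar\rho')$.

Inserting the loops one at a time shows that each such $\bar\sigma$ has $(d-1)!/(\ell-1)!$ preimages in $B$. Thus $\bar\sigma$ is uniform and, by (4), $p$ is unchanged. The loops affect neither $Z(G)$ nor $Z(G/\sigma)$. We may therefore assume that there are none.

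Let $f$ be a choice of an outgoing edge or a stop at each vertex other than $v$ and $w$, with no directed cycle. Let $\operatorname{wt}(f)$ be its weight. Let $I$ be the set of chosen edges that enter $w$, so that $j=|I|\le s-2$.

For $o\in O=\mathrm{Out}(w)$, follow $f$ from the endpoint of $o$. If this leads back to $w$ through the edge $i\in I$, set $\phi(o)=i$. If it leads to $v$ or to a stop, set $\phi(o)=\partial$. Let $b(f)=|\phi^{-1}(\partial)|$.

To complete $f$ to a forest of $G$, the vertex $w$ must stop or choose an edge $o$ with $\phi(o)=\partial$. Hence
$$Z(G)=\sum_f\operatorname{wt}(f)\,\big(b(f)+\kappa\big).$$
The forests of $G/\sigma$ are exactly the choices $f$ for which $\sigma|_I$ is acyclic. Hence
$$E\,Z(G/\sigma)=\sum_f\operatorname{wt}(f)\Pr\{\sigma|_I\text{ is acyclic}\}.$$
Since $8(j+1)\le\kappa$, Lemma 3 compares these sums term by term. ∎

**Lemma 5** *If $G$ has $r\le s$ vertices and the tours $\pi,\pi'$ have the same sign vector, then*
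$$Q_G(\pi,\pi')\ \ge\ \frac{2^{r-1}}{Z(G)\prod_u(d_u-1)!}.$$

**Proof** For $r=1$ we have $Z(G)=1$, and equality holds. For $r\ge2$, equations (7) and (4) and the induction hypothesis give
$$Q_G(\pi,\pi')\ge\frac{2^{r-2}\,p}{\prod_u(d_u-1)!}\;E\,\frac1{Z(G/\sigma)} .$$
By Jensen's inequality and Lemma 4, the expectation is at least $2/(pZ(G))$. ∎

### 4.3 Completion of the proofs

**Proof of Theorem 2** We may assume $\varepsilon<1$. The empirical chain has invariant measure $(d_u)$. On average, therefore, one of its $v$-cycles makes $d_w/m$ visits to $w$ and $N(u,w)/m$ transitions from $u$ to $w$.

We first check that Lemma 1 applies. If it did not, its graph would have a component $D$ not containing $v$. At most $(s-1)|D|$ segments would enter $D$ from outside. Then $m\hat q_w\le(s-1)|D|$ for every $w\in D$, and (1) would give $\varepsilon\ge8$.

Thus $t_\pi=t(G)/2^{s-1}$. Each parity class accounts for $2^{s-c}$ of the $2^{s-1}$ sign vectors, so there are $2^{c-1}$ classes. By (5), they have equal sizes.

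Combining (6), (8) and Lemma 5 gives
$$|[x]|\,Q(x,y)\ \ge\ \frac{\det L}{\det(L+\kappa\,\mathrm{Id})}.\tag{10}$$
Write $L=\Delta-N_0$, where $\Delta$ is the diagonal matrix of degrees and $N_0$ is the restriction of $N$ to $A\setminus\{v\}$. For $z\ge0$,
$$(L+z\,\mathrm{Id})^{-1}=\sum_{k\ge0}\big((\Delta+z\,\mathrm{Id})^{-1}N_0\big)^k(\Delta+z\,\mathrm{Id})^{-1},$$
which is entrywise nonincreasing in $z$. It follows that
$$\log\frac{\det(L+\kappa\,\mathrm{Id})}{\det L}=\int_0^\kappa\operatorname{tr}(L+z\,\mathrm{Id})^{-1}\,dz\le\kappa\operatorname{tr}L^{-1}.$$

Let $\Gamma_w$ be the expected number of visits to $w$ before hitting $v$, for the empirical chain started at $w$. The series at $z=0$ shows that $L^{-1}(w,w)=\Gamma_w/d_w$. Counting visits in a $v$-cycle gives $d_w/m=\hat q_w\Gamma_w$. Hence $L^{-1}(w,w)=1/(m\hat q_w)$ and $\kappa\operatorname{tr}L^{-1}=\varepsilon$. The right side of (10) is at least $e^{-\varepsilon}\ge1-\varepsilon$. ∎

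**Proof of Corollary 1** Fix a class with its uniform law, and note that $\varepsilon$ is constant on it. Each $E_w$ preserves constants and the space $V$ of mean-zero functions. This gives the statement about means.

Suppose $\varepsilon<1$, and let $U$ be the uniform transition matrix on the class. The matrix $Q-(1-\varepsilon)U$ is symmetric and nonnegative, with row sums $\varepsilon$, so its norm is at most $\varepsilon$. It agrees with $Q$ on $V$. For every value of $\varepsilon$ we thus have
$$\|K|_V\|^2=\|Q|_V\|\le\min\{\varepsilon,1\}.$$
Apply $K^k$ to $h$ minus its class average, and decompose the variance by conditioning on the class. This gives the stated inequality. By Theorem 1, $Q$ has positive entries on every class, so $\|Q|_V\|<1$. Convergence in $L^2$ follows by dominated convergence. ∎

## 5 LOWER BOUNDS

**Proof of Theorem 3** Almost surely, the segments are distinct and each $N(u,w)/m$ converges, with a positive limit when $u\ne w$. Also $L/m$ converges to an invertible matrix. We work with such a realization and with $m$ large.

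Fix $u\in A$ and $k\in\{1,2\}$. Choose distinct edges $i_1,\dots,i_k$ entering $u$ and distinct edges $o_1,\dots,o_k$ leaving $u$, none of them loops. We claim that the tour $\pi'$ of a uniform path in $[\vec X]$ satisfies
$$\Pr\{\pi'_u(i_a)=o_a\text{ for all }a\le k\}=(1+o(1))\,d_u^{-k},\tag{11}$$
uniformly in the chosen edges.

Let $G'$ be obtained by concatenating each $i_a$ with $o_a$, and let $L'$ be its matrix. The tours of $G'$ correspond to the tours of $G$ that make the prescribed connections. Two of them have equal sign vectors in $G'$ exactly when they do in $G$. Lemma 1 applies to both graphs, so by (8) the probability in (11) is
$$\frac{t(G')}{t(G)}=\frac{(d_u-k-1)!}{(d_u-1)!}\cdot\frac{\det L'}{\det L}.$$
The entries of $L'-L$ are bounded, so the ratio of determinants tends to 1 uniformly. This proves (11).

Let $\pi$ be the tour of $\vec X$. A schedule of at most $2s-2$ steps either omits a state or uses two states exactly once each.

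Suppose it omits $u$. For large $m$, some non-loop edge $i$ entering $u$ is followed in $\pi$ by a non-loop edge. The schedule keeps this connection with probability 1. By (11), its probability under the uniform law tends to 0. Hence $\delta_m\to1$.

Suppose instead that $u$ and $w$ are each used once, with $u$ first. List the pairs $(o_a,i_a)$, $1\le a\le M$, such that $o_a$ runs from $u$ to $w$ and $i_a=\pi_w(o_a)$ runs from $w$ to $u$. By the ergodic theorem, almost surely
$$M/d_u\to\mu=P(u,w)P(w,u).$$
For a tour $\pi'$, let $W$ count the indices $a$ with $\pi'_u(i_a)=o_a$.

Just after the $u$-step, the current tour has its final bijection at $u$ and its initial bijection at $w$. If the former sent some $i_a$ to $o_a$, these two edges would form a cycle on their own, which is impossible in a tour. The schedule therefore always produces $W=0$.

Under the uniform law, (11) gives $EW\to\mu$ and $E[W(W-1)]\to\mu^2$. By Bonferroni's inequality,
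$$\Pr\{W\ge1\}\ge EW-\tfrac12E[W(W-1)]\to\mu-\tfrac12\mu^2\ge\tfrac12\mu .\qquad∎$$

The order $1/m$ in Theorem 2 also cannot be improved.

**Example 2** Let $A=\{w,v\}$. Suppose $x$ has $m\ge3$ cycles, each visiting $w$ once, and that its segments are distinct. Then $\varepsilon=8/m$ and $t(G)=m\,(m-1)!^2$. The return map at $w$ is $\pi_v$.

Let $g$ be an even permutation of $\mathrm{In}(v)$ with no fixed point. Choose a path $y$ whose tour has $\pi'_v=\pi_vg$ and $\pi'_w\in C(\pi'_v)$. Then $y\in[x]$, and (7) gives $Q_G(\pi,\pi')=p(g)/(m-1)!^2$. By Lemma 1 and (3),
$$|[x]|\,Q(x,y)=\frac{m\,p(g)}2\le\frac{m}{m+19/29}\le1-\frac1{2m}.\qquad∎$$

## 6 COMPUTATIONAL COST AND LIMITATIONS

For a stored path with $T$ segments, a round trip takes $O(sT)$ operations and $O(T)$ additional storage. The quantity $\varepsilon=\kappa\operatorname{tr}L^{-1}$ requires only the counts $N(u,w)$ and one matrix inversion, so the guarantee can be checked from the simulation output.

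We have not given closed forms for the estimators $\alpha_k$. One can instead average $h$ over $J$ independent round trips started from $\vec X$. This preserves the mean. By the norm bound in the proof of Corollary 1, its conditional variance on each class is at most $\varepsilon^2+1/J$ times that of $h$. We do not claim that this is faster than the existing methods for sampling from $\mathcal F(\vec X)$.

We do not know whether the factor $8(s-1)$ in (1) can be replaced by an absolute constant, and we do not claim that the power of $\varepsilon$ in Corollary 1 is optimal. The proof of Theorem 3 needs distinct segments, so shorter schedules may suffice for typical discrete-time paths.
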